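# MEASURE MULTIPLIERS AND THE EXACT PLANAR PENALTY RATE FOR ELLIPTIC SYSTEMS WITH POLYGONAL STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of a linear elliptic system with polygonal state constraints is considered in two and three space dimensions. Without the Slater condition, the Lagrange multiplier is known to exist in the dual of $H^2\cap H^1_0$. We show that it is a unique finite measure of class $H^{-1}$ if the principal part is $-A\Delta$ and the first order part is either absent or scalar in the normal direction on a smooth boundary. On smooth domains, this condition on the first order part is also necessary for measure multipliers to exist for all data. In two space dimensions, the penalty method with parameter $\gamma$ has control error $O(\gamma^{-1/4}(\log\gamma)^{-7/8})$ and value error $O(\gamma^{-1/2}(\log\gamma)^{-3/2})$. This holds for the systems above and, under the Slater condition, for general $H^2$-regular elliptic systems with smooth coefficients. For principal part $-A\Delta$, both orders are exact in the worst case over sufficiently large balls of targets in $L^2$.

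*Key words and phrases.* Optimal control, state constraints, polygonal constraints, Slater condition, Moreau–Yosida regularization.

## 1. Introduction

Pointwise state constraints lead to Lagrange multipliers of low regularity [3], and this regularity governs the accuracy of numerical methods, see [4, 7, 8]. These works concern a single equation with box constraints. Kunisch, Liang and Lu [11] treated the second order system
$$\Lambda y=u\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0,\tag{1.1}$$
on a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, $n=2,3$. The state and the control take values in $\mathbb R^l$, and the cost is
$$J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2,\qquad \alpha>0,\quad y_d\in L^2(\Omega,\mathbb R^l).$$
Given $M\in\mathbb R^{m\times l}$, $0\le\psi\in\mathbb R^m$ and $\gamma>0$, they studied the following problems.

**Problem 1.1.** Minimize $J(y,u)$ subject to (1.1) and $My\le\psi$ in $\Omega$.

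**Problem 1.2.** Minimize $J(y,u)+\frac\gamma2\|(My-\psi)^+\|^2$ subject to (1.1).

Denote the solutions by $(y^*,u^*)$, $(y_\gamma,u_\gamma)$ and the optimal values by $J^*$, $J^*_\gamma$. Under the Slater condition $\psi>0$, a unique measure multiplier is obtained in [11, Theorems 3.3 and 3.8]. For $\psi\ge0$, which includes the numerical examples of that paper, only a multiplier in $(H^2\cap H_0^1)^*$ is found [11, Proposition 3.4]. Convergence as $\gamma\to\infty$ is proved without a rate [11, Theorem 4.1].

We improve these results in two ways, under the standing hypotheses of Section 2.1. First, for principal part $-A\Delta$ on a smooth domain, we characterize the systems for which the multiplier is a finite measure for all polygons containing the origin and all targets (Theorems 3.1 and 3.3). The measure is then unique and the control lies in $H_0^1\cap L^\infty$. Without first order terms no smoothness of the boundary is needed, so the examples of [11] are covered.

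Second, let $n=2$. For these systems, and for general systems if $\psi>0$, Theorem 4.1 gives
$$\|u_\gamma-u^*\|\le C\gamma^{-1/4}(\log\gamma)^{-7/8},\qquad J^*-J_\gamma^*\le C\gamma^{-1/2}(\log\gamma)^{-3/2}.\tag{1.2}$$
For principal part $-A\Delta$, Theorem 5.1 gives matching worst case lower bounds.

The closest earlier results are scalar. Casas, Mateos and Vexler [4] proved that the multiplier is in $H^{-1}$ and the control in $H^1_0\cap L^\infty$ when the bounds are inactive on the boundary. Rates for Problem 1.2 are due to Hintermüller and Hinze [7] and to Hintermüller, Schiela and Wollner [8]. In the plane their estimates give at best the orders $\gamma^{-1/4}$ and $\gamma^{-1/2}$, which correspond to a multiplier with a point mass. To our knowledge, (1.2) and its sharpness are new even for $\Lambda=-\Delta$ with one constraint.

Several tools come from the biharmonic obstacle problem. The sign of second differences on the active set and the logarithmic structure of the Hessian of the fundamental solution were exploited by Frehse [5, 6] and by Caffarelli and Friedman [2]. Small contact sets as a source of counterexamples also go back to [2]. The local inversion of active constraints is from [11]. The main new ingredients are a non-concentration estimate for the multiplier (Theorem 3.4) and an anisotropic approximation of it (Lemma 4.2).

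The numbers $l,m\ge1$ are arbitrary. The exact penalty rate for $n=3$ is not determined here. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_k$ for the $H^k$ norm.

## 2. Preliminaries and Problem Setting

### 2.1. Problem Setting

Let $W=H^2(\Omega)\cap H_0^1(\Omega)$ and $d(x)=\operatorname{dist}(x,\partial\Omega)$. The coefficients of $\Lambda$ belong to $C^\infty(\overline\Omega)$, and its principal symbol $\Lambda_0(x,\omega)$ is invertible for $x\in\overline\Omega$, $\omega\neq0$. As in [11], $\Lambda:W^l\to L^2(\Omega,\mathbb R^l)$ is assumed to be an isomorphism.

The rows of $M$ are $M_i^T\ne0$. At every point of $D=\{\xi:M\xi\le\psi\}$, the normals $M_i$ of the active constraints are assumed to be linearly independent. For $l=2$ this holds for every convex polygon described by its edges.

We pay particular attention to operators
$$\Lambda=A(-\Delta+P+Q),\qquad P=\sum_kP_k(x)\partial_k,\tag{2.1}$$
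where $A$ is a constant invertible matrix and $P_k,Q$ are matrix functions. In this case $-\Delta:W\to L^2$ is also an isomorphism, since it is injective and $\Lambda+A\Delta$ is compact. On a smooth boundary with outer normal $\mathbf n$ we set $P_{\mathbf n}=\sum_k\mathbf n_kP_k$.

**Assumption 2.1.** One of the following holds.

- (A) $\Lambda$ has the form (2.1), and either $P=0$, or $\partial\Omega$ is smooth and $P_{\mathbf n}(x)$ is a multiple of the identity for every $x\in\partial\Omega$.
- (B) $\psi>0$.

Positive constants $c,C$ may depend on $\Omega,\Lambda,M,\psi,\alpha$ and on a bound $R\ge\|y_d\|$, but not on $\gamma\geq1$ or otherwise on $y_d$. Put
$$z=\psi-My^*,\qquad z_\gamma=\psi-My_\gamma,\qquad \lambda_\gamma=\gamma z_\gamma^-,\qquad K_i=\{x\in\Omega:z_i(x)=0\},$$
where $t^-=\max(-t,0)$. The form $a(y,\Phi)=\alpha(\Lambda y,\Lambda\Phi)+(y,\Phi)$ is coercive on $W^l$. Both problems are therefore uniquely solvable, and
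$$a(y_\gamma,\Phi)+(\lambda_\gamma,M\Phi)=(y_d,\Phi)\quad\text{for all }\Phi\in W^l.\tag{2.2}$$
Comparison with $y=0$ gives
$$\|y^*\|_2^2+\|y_\gamma\|_2^2+\gamma\|z_\gamma^-\|^2\le C.\tag{2.3}$$
In particular, the states are uniformly Hölder continuous. Every weak limit of $y_\gamma$ is feasible and has cost at most $J^*$. Hence $y_\gamma\to y^*$ weakly in $W^l$ and uniformly.

**Lemma 2.2.** *There are $\eta\ge c$ and $N_1,\dots,N_m\in H^2(\Omega,\mathbb R^l)$, with $\|N_i\|_2\le C$, such that $M_j\cdot N_i(x)=\delta_{ij}$ whenever $z_j(x)\le\eta$.*

Proof: The values of $y^*$ lie in a fixed compact subset of $D$. At each point of this set, linear independence gives vectors satisfying the required equations for all active $j$. In a neighborhood, the other constraints have slack bounded from below. Glue finitely many such choices by a smooth partition of unity in $\mathbb R^l$ and compose with $y^*\in H^2\subset W^{1,4}$. □

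Multiplication by $N_i$ is bounded on $W$ and on $H_0^1$, since $n\le3$.

### 2.2. Measure Theory

We use the following facts, see [1, Section 6.4]. Functions in $H^1$ are identified with their quasi-continuous representatives. An inequality between them which holds a.e. in an open set holds there quasi-everywhere (q.e.). Convergence in $H^1$ implies q.e. convergence of a subsequence. A nonnegative element of $H^{-1}(\Omega)$ is a Radon measure, possibly of infinite mass, which vanishes on sets of zero capacity and acts on $H_0^1$ by integration. Its restrictions to Borel sets again belong to $H^{-1}$.

Part (ii) of the next lemma is a version of Kato's inequality [10].

**Lemma 2.3.** *(i) If $0\le g\in H^3_{loc}$, then $\nabla g=0$ on $\{g=0\}$, and $\nabla^2g$ is positive semidefinite q.e. on this set.*

*(ii) Let $U\in H^1_{loc}(O,\mathbb R^l)$ satisfy $-\Delta U=f-\sum_ib_i\lambda_i$ in an open set $O$, with $f\in L^2$, $b_i\in\mathbb R^l$ and $0\le\lambda_i\in H^{-1}$. If $b_i\cdot U\ge0$ holds $\lambda_i$-a.e. for each $i$, then $-\Delta|U|\le|f|$.*

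Proof: (i) We have $g\in C^1$. The centered second difference quotients in a direction $\theta$ are nonnegative on $\{g=0\}$ and converge to $\partial_\theta^2g$ in $H^1_{loc}$. Use a countable dense set of directions.

(ii) Let $U_\delta=(|U|^2+\delta^2)^{1/2}$ and $0\le\varphi\in C_c^\infty(O)$. Testing with $\varphi U/U_\delta$ gives $(\nabla U_\delta,\nabla\varphi)\le(|f|,\varphi)$. Let $\delta\to0$. □

## 3. First Order Optimality Condition

### 3.1. Optimality System

**Theorem 3.1.** *Let Assumption 2.1 hold. There is exactly one vector $\lambda^*$ of finite Radon measures on $\Omega$ such that*
$$\begin{cases}a(y^*,\Phi)+\int_\Omega M\Phi\cdot d\lambda^*=(y_d,\Phi)\quad\text{for all }\Phi\in W^l,\\ \lambda_i^*\ge0,\quad\lambda_i^*(\Omega\setminus K_i)=0,\quad i=1,\dots,m.\end{cases}\tag{3.1}$$
*Its mass and its $H^{-1}$ norm are at most $C$, and $y^*\in H^3_{loc}$. In case (A), moreover, $u^*\in H_0^1\cap L^\infty$.*

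With $p^*=\alpha u^*$, this is the optimality system of [11]. We write $\bar\lambda=\sum_i\lambda_i^*$.

Proof: *Step 1. A priori bounds.* We show that $y_\gamma$ is bounded in $H^3_{loc}$ and that
$$\gamma\|\nabla z_\gamma^-\|^2+\|M^T\lambda_\gamma\|_{H^{-1}}\le C.\tag{3.2}$$
Since $\psi\ge0$, we have $z_\gamma^-\in H^1_0$, and therefore
$$(\lambda_\gamma,\Delta z_\gamma)=\gamma\|\nabla z_\gamma^-\|^2.\tag{3.3}$$

In case (A), write $P=\mathbf t\cdot\nabla+P'$ with a smooth vector field $\mathbf t$ and $P'_{\mathbf n}=0$. If $P=0$, take $\mathbf t=0$ and $P'=0$. Set
$$w_\gamma=A(-\Delta y_\gamma+\mathbf t\cdot\nabla y_\gamma)=u_\gamma-A(P'+Q)y_\gamma,\qquad b_i=\alpha^{-1}A^{-T}M_i.$$
Equation (2.2) is a very weak Dirichlet problem for $-\Delta u_\gamma$ with right hand side in $H^{-1}$. Thus $u_\gamma\in H_0^1$. The right hand side is then in $L^2$, and $u_\gamma\in W^l$. If $P\neq0$, we also have $y_\gamma\in H^4$, $P'y_\gamma=0$ on $\partial\Omega$, and $\|y_\gamma\|_3\le C(1+\|\nabla w_\gamma\|)$. In both subcases it follows that $w_\gamma\in W^l$ and
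$$-\Delta w_\gamma=f_\gamma-\sum_ib_i\lambda_{\gamma,i},\qquad \|f_\gamma\|\le C(1+\|\nabla w_\gamma\|),\qquad\|w_\gamma\|\le C.$$
Note that $\alpha b_i\cdot w_\gamma=\Delta z_{\gamma,i}-\mathbf t\cdot\nabla z_{\gamma,i}$. Test with $w_\gamma$, use (3.3), and integrate the term containing $\mathbf t$ by parts. This gives
$$\|\nabla w_\gamma\|^2+\alpha^{-1}\gamma\|\nabla z_\gamma^-\|^2\le C(1+\|\nabla w_\gamma\|)+C\gamma\|z_\gamma^-\|^2,$$
and the claim follows from (2.3).

In case (B), uniform Hölder continuity shows that all $K_i$ and the supports of all $\lambda_\gamma$ lie in a set $\{d\ge d_0\}$ with $d_0\geq c$. Let $\chi\in C_c^\infty(\Omega)$ equal one near this set, and put $Y=\chi y_\gamma$. By interior regularity on the support of $\nabla\chi$, the function $\alpha\Lambda^*\Lambda Y+M^T\lambda_\gamma$ is bounded in $L^2$. Multiply it by $-\Delta Y$. Gårding's inequality and (3.3) give
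$$c\|Y\|_3^2+\gamma\|\nabla z_\gamma^-\|^2\le C,$$
which proves the claim.

*Step 2. Existence and uniqueness.* For large $\gamma$, uniform convergence implies that $\lambda_{\gamma,j}$ vanishes outside $\{z_j\le\eta\}$. Hence
$$(\lambda_{\gamma,i},\varphi)=(M^T\lambda_\gamma,N_i\varphi),\qquad\varphi\in H_0^1,$$
and $\|\lambda_\gamma\|_{H^{-1}}\le C$. Any weak limit satisfies (3.1). Conversely, the choice $\Phi=N_i\varphi$ in (3.1) determines $\int\varphi\,d\lambda_i^*$ for every $\varphi\in C_c^\infty(\Omega)$. This proves uniqueness.

The $H^{-1}$ bound controls the mass on compact sets, which finishes case (B).

*Step 3. Finite mass in case (A).* In the limit we obtain $w\in H_0^1$ and $f$, with $\|f\|\le C$, such that
$$-\Delta w=f-\sum_ib_i\lambda_i^*,\qquad\alpha b_i\cdot w=\Delta z_i-\mathbf t\cdot\nabla z_i.\tag{3.4}$$
If $P\ne0$, then also $\|y^*\|_3\le C$. Lemma 2.3(i) gives $b_i\cdot w\ge0$ q.e. on $K_i$. By Lemma 2.3(ii) and the maximum principle,
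$$|w|\le v,\qquad\text{where }v\in W,\quad-\Delta v=|f|.\tag{3.5}$$
Consequently $u^*=w+A(P'+Q)y^*\in H_0^1\cap L^\infty$.

There is $d_0\ge c$ such that only constraints with $\psi_i=0$ are active in $\{d<d_0\}$. Their vectors $b_i$ are linearly independent, so some $b\in\mathbb R^l$ satisfies $b\cdot b_i=1$ for all of them. In this strip,
$$\bar\lambda=b\cdot f+\Delta(b\cdot w).$$
Test with a cutoff $\chi_\tau$ which is supported in $\{\tau<d<d_0\}$, equals one on $\{2\tau\le d\le d_0/2\}$, and satisfies $|\Delta\chi_\tau|\le C+C\tau^{-2}\mathbf 1_{\{d<2\tau\}}$. We find
$$\int\chi_\tau\,d\bar\lambda\le C+C\tau^{-2}\int_{\{d<2\tau\}}v.$$
In a Lipschitz boundary chart, the value of $v$ at height $t$ above the boundary is at most $Ct\int(|\partial_nv|+|\partial_n^2v|)$, where the integral is over the vertical segment of the chart. Hence $\int_{\{d<2\tau\}}v\le C\tau^2\|v\|_2$. Letting $\tau\to0$ gives $\bar\lambda(\Omega)\le C$. □

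For later use put $e=y_\gamma-y^*$. Subtracting (3.1) from (2.2) yields
$$a(e,\Phi)=\langle\lambda^*-\lambda_\gamma,M\Phi\rangle.\tag{3.6}$$
Since $Me=z-z_\gamma$, estimate (3.2) gives $a(e,e)\le\langle\lambda^*,z_\gamma^-\rangle\le C\gamma^{-1/2}$. Thus the support property in Step 2 holds for all $\gamma\ge C$. For such $\gamma$, the choice $\Phi=N_i\varphi$ shows that
$$\|\lambda_\gamma-\lambda^*\|_{W^*}\le C\|e\|_2.\tag{3.7}$$

### 3.2. Necessity of the Boundary Condition

**Theorem 3.3.** *Let $\partial\Omega$ be smooth and let $\Lambda$ have the form (2.1). System (3.1) has a solution in finite measures for every $D$ as in Section 2.1 and every $y_d\in L^2$ if and only if $P_{\mathbf n}$ is a multiple of the identity at every boundary point.*

Proof: Sufficiency is Theorem 3.1. Suppose that $P_{\mathbf n}(x_0)$ is not a multiple of the identity. Then there are vectors $\xi,M_1$ with $M_1\cdot\xi=0$ and $M_1\cdot P_{\mathbf n}(x_0)\xi>0$. Define $\xi_1\in\mathbb R^l$ and $c_1>0$ by
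$$M_1\cdot\xi_1=1,\qquad A^TA\xi_1=c_1M_1.\tag{3.8}$$
Choose a smooth cutoff $\chi$ on $\partial\Omega$ such that $g=\chi\,M_1\cdot P_{\mathbf n}\xi$ is nonnegative and not identically zero.

Take a smooth map $y:\overline\Omega\to M_1^\perp$ with $y=0$ and $\partial_{\mathbf n}y=-\chi\xi$ on $\partial\Omega$. On the boundary, $M_1\cdot A^{-1}\Lambda y=-g$. The trace $\partial_{\mathbf n}^2y\in M_1^\perp$ is still free, so we can arrange $A^{-1}\Lambda y=-g\xi_1$ there. Put $y_d=y+\alpha\Lambda^*\Lambda y$, with $\Lambda^*$ the formal adjoint. Green's formula gives
$$a(y,\Phi)-(y_d,\Phi)=\alpha c_1\int_{\partial\Omega}g\,\partial_{\mathbf n}(M_1\cdot\Phi),\qquad\Phi\in W^l.$$

Let $D$ be a box which contains the range of $y$ and has one face given by $M_1$ and $\psi_1=0$. The right hand side is nonnegative for $\Phi=\tilde y-y$ with $\tilde y$ feasible, so $y$ is optimal. This functional of $\Phi$ is unbounded in the maximum norm. Hence no finite measure satisfies (3.1). □

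### 3.3. Distribution of the Multiplier in the Plane

From now on $n=2$ and Assumption 2.1 holds. Let $\mathcal A=\alpha\Lambda_0^T\Lambda_0$. By John's plane wave formula [9], the principal part of $\alpha\Lambda^*\Lambda$, frozen at $\xi$, has for each $r>0$ the fundamental solution
$$E_r(\xi,\zeta)=\frac1{8\pi^2}\int_{|\omega|=1}(\zeta\cdot\omega)^2\log\frac{|\zeta\cdot\omega|}{r}\,\mathcal A(\xi,\omega)^{-1}d\omega=T(\xi,\zeta)\log\frac{|\zeta|}r+H(\xi,\zeta).$$
The matrix $T$ is a quadratic form in $\zeta$, and it is symmetric positive definite for $\zeta\ne0$. The matrix $H$ is homogeneous of degree two in $\zeta$ and smooth for $\zeta\ne0$. Changing $r$ adds a quadratic polynomial, and $|\nabla_\zeta^kE_r|\le C|\zeta|^{2-k}$ for $k=3,4$. We write $\Gamma_r(\zeta)$ for the corresponding scalar kernel of $\Delta^2$.

Set $N=\sum_iN_i$. Choose $\epsilon'>0$ such that
$$T_0(x,\theta)=T(x,\theta)-\epsilon'N(x)N(x)^T$$
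is uniformly positive definite for $|\theta|=1$. Next let $\varrho(x)=\epsilon d(x)$, where $\epsilon\le1/100$ is a fixed small constant with the following property. Whenever $K_i$ and $K_j$ meet $B(x,20\varrho(x))$,
$$M_i\cdot N(x)=1,\qquad M_i\cdot T(\xi,\theta')M_j\ge M_i\cdot T_0(x,\theta)M_j\tag{3.9}$$
for $|\xi-x|\le4\varrho(x)$ and unit vectors with $|\theta'-\theta|\le4\epsilon$. Such an $\epsilon$ exists by Lemma 2.2 and the uniform continuity of $z$ and $T$.

Let $\mathcal S_0$ be a Whitney partition of $\Omega$ into half-open dyadic squares, with $c\varrho(x)\le\operatorname{diam}S\le\varrho(x)$ for $x\in S$. Dividing each square into $4^k$ equal squares gives $\mathcal S_k$. Put
$$\sigma_k=\Big(\sum_{S\in\mathcal S_k}\bar\lambda(S)^{3/2}\Big)^{2/3}.$$

**Theorem 3.4.** *If $n=2$ and Assumption 2.1 holds, then $\sigma_k\le C/k$ for all $k\ge1$.*

The proof needs two lemmas. For scalar functions $f_i$ and a Borel set $O$, write
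$$Z_{i,r}^O(x)=\sum_j\int_OM_i\cdot E_r(\xi,x-\xi)M_j\,d\lambda_j^*(\xi)+\int_O\Gamma_r(x-\xi)f_i(\xi)\,d\xi,$$
and set $F=\sum_i|f_i|$ and $\nu=\bar\lambda+F\,dx$.

**Lemma 3.5.** *There are $f_i$ with $\|f_i\|\le C$ such that the following holds for all $x_0\in\Omega$, with $\varrho=\varrho(x_0)$ and $O=B(x_0,10\varrho)$. We have $\nu(O)\le C\varrho^{3/4}$. If $K_i$ meets $B(x_0,\varrho)$, then*
$$|\nabla^k(z_i-Z^O_{i,\varrho})|\le C\varrho^{11/4-k}\quad\text{in }B(x_0,5\varrho),\qquad0\le k\le4.$$

The proof is in the Appendix. For $0<r\le\varrho=\varrho(x)$ define
$$V(x,r)=\int\log^+\frac r{|x-\xi|}\,d\bar\lambda(\xi),$$
$$\beta(x,r)=\int_{B(x,10\varrho)}\min\Big\{1,\frac{r^2}{|x-\xi|^2}\Big\}d\nu(\xi)+\varrho^{3/4}\frac{r^2}{\varrho^2}+r\|F\|_{L^2(B(x,r/2))}.$$
The next lemma says that a second contact at distance $r$ controls the potential on all smaller scales.

**Lemma 3.6.** *Let $0<r\le\varrho(x)$. Suppose that $r=\varrho(x)$, or that there is $x'$ with $|x'-x|=r$ such that every $K_i$ meeting $B(x,\epsilon r)$ also meets $B(x',\epsilon r)$. Then $V(x,r)\le C\beta(x,r)$.*

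Proof: Write $\beta=\beta(x,r)$. In the second case let $\theta=(x'-x)/r$, and in the first let $\theta$ be any unit vector.

Suppose that $K_i$ meets $B(x,\epsilon r)$. Split $z_i=z'+z''$ with $z'=Z_{i,r}^{B(x,4r)}$. Lemma 3.5 and the kernel bounds give
$$|z'|+r|\nabla z'|\le C\beta r^2,\qquad|\nabla^4z''|\le C\beta r^{-2}\qquad\text{in }B(x,2r).$$
We claim that for each $p\in K_i\cap B(x,\epsilon r)$ there is a unit vector $\theta'$ with
$$|\theta'-\theta|\le4\epsilon,\qquad|\partial_{\theta'}^2z''(p)|\le C\beta.\tag{3.10}$$
If $r=\varrho(x)$, this follows directly from Lemma 3.5. Otherwise take $p'\in K_i\cap B(x',\epsilon r)$, and let $\theta'$ be the direction of $p'-p$. Both $z_i$ and $\nabla z_i$ vanish at $p$ and $p'$, so $|z''|+r|\nabla z''|\le C\beta r^2$ at these points. Cubic Hermite interpolation on the segment $[p,p']$, together with the bound on $\nabla^4z''$, proves (3.10).

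Introduce the $H^1_{loc}$ functions
$$v_j=\int_{B(x,4r)}\log\frac{8r}{|\cdot-\xi|}\,d\lambda_j^*(\xi),$$
whose integrands are nonnegative on $B(x,4r)$. We have $\partial_{\theta'}^2E_r(\xi,\zeta)=-2T(\xi,\theta')\log(8r/|\zeta|)+O(1)$. With $T_0=T_0(x,\theta)$, (3.9) therefore implies
$$\partial_{\theta'}^2z'\le-2\sum_j(M_i\cdot T_0M_j)v_j+C\beta$$
a.e. in $B(x,\epsilon r)$. By density this holds q.e., simultaneously for all $\theta'$ with $|\theta'-\theta|\le4\epsilon$. Lemma 2.3(i) and (3.10) now give
$$\sum_j(M_i\cdot T_0M_j)v_j\le C_1\beta\qquad\lambda_i^*\text{-a.e. in }B(x,\epsilon r).$$

Consider
$$U=C_1\beta\,T_0^{-1/2}N(x)-\sum_jT_0^{1/2}M_jv_j.$$
In $B(x,\epsilon r)$ it satisfies Lemma 2.3(ii) with $f=0$ and the vectors $2\pi T_0^{1/2}M_j$. Thus $|U|$ is subharmonic there. Its mean over this disc is at most $C\beta$, by Fubini's theorem. Hence $|U|\le C\beta$ a.e. in $B(x,\epsilon r/2)$.

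Taking the scalar product with $T_0^{-1/2}N(x)$ and using (3.9), we get $\sum_jv_j\le C\beta$ a.e. in this disc. By lower semicontinuity, $V(x,r)\le\sum_jv_j(x)\le C\beta$. □

In particular,
$$V(x,\varrho(x))\le C\varrho(x)^{3/4}.\tag{3.11}$$

Proof of Theorem 3.4: Put $\Sigma_k=(1+\sum_{h=0}^k\sigma_h^{3/2})^{2/3}$. For a finite set $X\subset\Omega$ and $x\in X$, let
$$r_X(x)=\min\{\varrho(x),\operatorname{dist}(x,X\setminus\{x\})\}.$$
The discs $B(x,r_X(x)/2)$ are disjoint. Call $X$ *$k$-separated* if $r_X\ge2^{-k}\varrho$ on $X$.

*Step 1.* We show that every $k$-separated set satisfies
$$\|\beta(x,r_X(x))\|_{\ell^{3/2}(X)}\le C\Sigma_k.\tag{3.12}$$
Write $r=r_X(x)$. The first term of $\beta$ is at most $C\sum_j4^{-j}\nu(B(x,2^jr))$, where $j\ge0$ and $2^jr\le20\varrho(x)$. Each of these discs is covered by boundedly many squares of comparable size from some $\mathcal S_h$ with $h\le k$. For fixed $j$, disjointness shows that a given square is used by at most $C4^j$ points. Moreover, Hölder's inequality gives $\sum_{S\in\mathcal S_h}(\int_SF)^{3/2}\le C2^{-h}$. The first term thus has norm at most
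$$C\sum_j4^{-j}4^{2j/3}\Sigma_k\le C\Sigma_k.$$
For the second term, the sum of the powers $3/2$ is at most $\sum_x\varrho^{-7/8}r^2\le C\int_\Omega d^{-7/8}\le C$. The third term is bounded in $\ell^1$ by disjointness and the Cauchy–Schwarz inequality.

*Step 2.* We show that every $k$-separated set satisfies
$$\|V(x,r_X(x))\|_{\ell^{3/2}(X)}\le C\Sigma_k.\tag{3.13}$$
For $I\subset\{1,\dots,m\}$, say that $X$ has type $I$ if $K_i$ meets $B(x,\epsilon r_X(x))$ for all $i\in I$ and $x\in X$. Every set has type $\emptyset$. We prove (3.13) for sets of type $I$ by downward induction on $|I|$.

For $j\notin I$, let $X_j$ consist of those $x\in X$ for which $K_j$ meets $B(x,\epsilon r_X(x))$. Since $r_{X_j}\ge r_X$, this set is $k$-separated and has type $I\cup\{j\}$. As $V$ increases with $r$, the induction hypothesis controls its contribution. If $|I|=m$, there are no such sets.

At each remaining point $x$, Lemma 3.6 applies with $r=r_X(x)$. Indeed, if $r<\varrho(x)$, a nearest neighbor $x'\in X$ satisfies $r_X(x')\le r=|x'-x|$. Any $K_i$ meeting $B(x,\epsilon r)$ has $i\in I$, so it also meets $B(x',\epsilon r)$. Now (3.12) completes the induction.

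*Step 3.* In each $S\in\mathcal S_k$ choose a subsquare $S'\in\mathcal S_{2k}$ of largest mass and a point $x_S\in S'$. The points $x_S$ split into boundedly many families whose finite subsets are $k$-separated. Also
$$V(x_S,2^{-k}\varrho(x_S))\ge k\log2\cdot\bar\lambda(S').$$
By (3.13) and Hölder's inequality,
$$\sigma_{2k}^{3/2}\le\sum_{S\in\mathcal S_k}\bar\lambda(S)\bar\lambda(S')^{1/2}\le C\sigma_k(\Sigma_k/k)^{1/2}.\tag{3.14}$$

The sequence $\sigma_k$ is nonincreasing, and $\sigma_0\le\bar\lambda(\Omega)\le C$. Fix $k_0$ and put $t=1+\max_{k\le k_0}k\sigma_k$. For $k\le k_0$,
$$\Sigma_k^{3/2}\le C+\sum_{h\ge1}\min\{C,t/h\}^{3/2}\le Ct.$$
Thus (3.14) gives $(k\sigma_{2k})^{3/2}\le Ct^{4/3}$. Using monotonicity for odd indices, we obtain $t^{3/2}\le Ct^{4/3}$. Hence $t\le C$, independently of $k_0$. □

## 4. Convergence with respect to $\gamma$

**Theorem 4.1.** *Let $n=2$ and let Assumption 2.1 hold. For every $R$ there are $C$ and $\gamma_0$ such that, for $\|y_d\|\le R$ and $\gamma\ge\gamma_0$,*
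$$\|y_\gamma-y^*\|_2+\|u_\gamma-u^*\|+\|\lambda_\gamma-\lambda^*\|_{W^*}\le C\gamma^{-1/4}(\log\gamma)^{-7/8},$$
$$0\le J^*-J_\gamma^*\le C\gamma^{-1/2}(\log\gamma)^{-3/2}.$$

Throughout the proof $\gamma$ is large, and
$$L=\log\gamma,\qquad s=\gamma^{-1/4}L^{1/8},\qquad\tau=\gamma^{-1/16}.$$
The first bound to be proved is $Cs/L$.

### 4.1. An Approximate Multiplier

We fix a constraint $i$ and write $z$ for $z_i$. Split $\lambda_i^*=\lambda^\circ+\lambda^\partial$ into its restrictions to $\{d\ge\tau\}$ and $\{d<\tau\}$.

**Lemma 4.2.** *We have $\|\lambda^\partial\|_{H^{-1}}\le C\tau^{1/4}$. Moreover, there are $0\le\tilde\lambda\in L^2(\Omega)$ and $0\le\phi\in C_c^\infty(\Omega)$ with*
$$\gamma(\phi-z)^+\le\tilde\lambda,\qquad\int\tilde\lambda\phi\le C\gamma^{-1/2}L^{-3/2},\tag{4.1}$$
$$\max\Big\{\|\phi\|_2^2,\ \|\lambda^\circ-\tilde\lambda\|_{W^*}^2,\ \int\tilde\lambda\,(z-\phi+\tilde\lambda/\gamma)\Big\}\le Cs^2L^{-2}.\tag{4.2}$$

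Proof: *Step 1. The boundary strip.* For $S\in\mathcal S_0$, let $B_S$ be the concentric disc of radius $2\operatorname{diam}S$. By Lemma 3.5 and (3.11), both the mass of $\bar\lambda|_S$ and its Green potential in $B_S$, evaluated on $S$, are at most $C(\operatorname{diam}S)^{3/4}$. Its energy is therefore at most $C(\operatorname{diam}S)^{3/2}$. Using a cutoff, we get for $\varphi\in H_0^1(\Omega)$
$$\int_S|\varphi|\,d\bar\lambda\le C(\operatorname{diam}S)^{3/4}\big(\|\nabla\varphi\|_{L^2(B_S)}+\|\varphi/d\|_{L^2(B_S)}\big).$$
The squares meeting $\{d<\tau\}$ satisfy $\sum(\operatorname{diam}S)^{3/2}\le C\int_{\{d<2\tau\}}d^{-1/2}\le C\tau^{1/2}$. Bounded overlap and Hardy's inequality prove the first assertion.

*Step 2. Decomposition of $\lambda^\circ$.* Choose a maximal set of points $a_j\in K_i\cap\{d\ge\tau\}$ with mutual distances at least $s$. Partition $K_i\cap\{d\ge\tau\}$ into Borel sets $K^j\subset B(a_j,s)$. Let $\mu_j$ be the mass and $x_j$ the barycenter of $\lambda^\circ|_{K^j}$, discarding pieces of mass zero. Put
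$$\beta_j=\bar\lambda(B(a_j,\tau^2))+L^{-3},\qquad\kappa_j=(\beta_j/L)^{1/2}.$$

Take $k=\lfloor L/32\rfloor$. The squares of $\mathcal S_k$ near $a_j$ have side at least $c\tau^{3/2}$. So $B(a_j,\tau^2)$ lies in the union of the square containing $a_j$ and its neighbors. Grouping the $a_j$ by squares, Theorem 3.4 and $\bar\lambda(\Omega)\le C$ give
$$\beta_j\le C/L,\qquad\sum_j\mu_j\beta_j^{1/2}\le CL^{-3/2}.$$
Consequently
$$L^{-2}\le\kappa_j\le C/L,\qquad\mu_j\le\beta_j=L\kappa_j^2\le C\kappa_j,\tag{4.3}$$
$$\sum_j\mu_j\kappa_j\le CL^{-2},\qquad\sum_j\mu_j^{3/2}\le CL^{-3/2}.\tag{4.4}$$

*Step 3. Quadratic approximation.* We construct quadratic forms $q_j$, with $\kappa_j|x|^2\le q_j(x)\le C|x|^2$, such that
$$|z(x_j+x)-q_j(x)|\le C_0\kappa_js^2(1+|x|/s)^3\qquad\text{for }|x|\le\tau^2/4.\tag{4.5}$$

Place the origin at $a_j$ and apply Lemma 3.5 there. If $|\xi|\ge2s$, subtract from $x\mapsto E_\varrho(\xi,x-\xi)$ its second order Taylor polynomial at $0$. If $|\xi|<2s$, subtract the quadratic polynomial $(E_\varrho-E_s)(\xi,x-\xi)$. The remainder $\mathcal R_\xi$ is independent of $\varrho$. With $t=1+|x|/s$, it satisfies
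$$|\mathcal R_\xi(x)|+s|\nabla\mathcal R_\xi(x)|\le Cs^2t^3.$$
Indeed, for $|\xi|\ge2\max\{|x|,s\}$, Taylor's formula gives this bound with the additional factor $s/|\xi|$. Otherwise each term, written with $E_s$, is $O(s^2t^2\log 2t)$.

Treat $\Gamma_\varrho$ in the same way, and expand the smooth part $z-Z^O_{i,\varrho}$ at $0$. Its third derivatives are at most $C/\tau^2$. Since $\nu(B(0,\tau^2))+s/\tau^2\le C\beta_j\le C\kappa_j$, we obtain a quadratic polynomial $p$ with
$$|z-p|+s|\nabla(z-p)|\le C\kappa_js^2t^3\qquad\text{for }|x|\le\tau^2/2.$$
By (3.11) and $\|F\|\le C$,
$$|\nabla^2p|\le C+C\int_O\big(1+\log^+(\varrho/|\xi|)\big)\,d\nu\le C.$$

Both $z$ and $\nabla z$ vanish on $K^j\cup\{0\}$. Hence $|p(0)|\le C\kappa_js^2$, and $|\nabla p|\le C\kappa_js$ on this set and on its convex hull. It follows that $|p(x_j)|+s|\nabla p(x_j)|\le C\kappa_js^2$. The quadratic part of $p$ therefore satisfies (4.5). Since $z\ge0$, evaluation at $|x|=s$ shows that this form is at least $-C\kappa_j|x|^2$. Adding a fixed multiple of $\kappa_j|x|^2$ gives $q_j$.

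*Step 4. Definition of $\tilde\lambda$.* Write the smaller eigenvalue of $q_j$ as $k_j\kappa_j$, and put $t_j=Lk_j\kappa_j$. Then $1\le k_j\le CL^2$ and $t_j\le Ck_j$. Define
$$\tilde\lambda_j(x)=\gamma\big(\delta_j-q_j(x-x_j)\big)^+,\qquad\delta_j^2=\frac{2\mu_j\sqrt{\det q_j}}{\pi\gamma},\qquad\tilde\lambda=\sum_j\tilde\lambda_j,$$
with $\delta_j>0$. The function $\tilde\lambda_j$ has mass $\mu_j$ and barycenter $x_j$. From $\gamma^{-1}=s^4L^{-1/2}$ and (4.3),
$$\delta_j^2\le C\mu_j/\gamma,\qquad\delta_j^2\le Cs^4L^{-1}\mu_jt_j^{1/2}\le Cs^4\kappa_j^2t_j^{1/2}.\tag{4.6}$$
In particular, $\tilde\lambda_j$ is supported in $B(x_j,Csk_j^{-3/8})$, and these supports have bounded overlap.

The measure $\lambda^\circ|_{K^j}-\tilde\lambda_j$ annihilates affine functions. On a disc of radius $Cs$, a function $\varphi\in H^2$ differs uniformly from an affine function by at most $Cs$ times the local $L^2$ norm of $\nabla^2\varphi$. Summing over $j$ and using (4.3) and (4.4), we get
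$$\|\lambda^\circ-\tilde\lambda\|_{W^*}^2\le Cs^2\sum_j\mu_j^2\le Cs^2L^{-2}.$$

*Step 5. Definition of $\phi$.* Call $j$ *isolated* if $t_j>t_*$, where $t_*$ is a large constant. Then $k_j\ge ct_*$. Put $r_j=sk_j^{1/2}$, so that $r_j\le CsL\le\tau^2/4$. For $t_*$ large enough, (4.5) and (4.6) imply
$$z(x_j+x)\ge\tfrac12k_j\kappa_j|x|^2>\delta_j\qquad\text{for }s/4\le|x|\le r_j.\tag{4.7}$$
Thus $K_i\cap B(x_j,r_j)\subset B(x_j,s/4)$, and $a_j$ is the only chosen point in $B(x_j,r_j)$.

After increasing $t_*$, the discs $B(x_j,r_j/4)$ with $j$ isolated are pairwise disjoint and meet the support of no other $\tilde\lambda_{j'}$. Also $\operatorname{supp}\tilde\lambda_j\subset B(x_j,s)\subset B(x_j,r_j/8)$. Take $\chi\in C_c^\infty(B(0,1/4))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1/8)$. Set
$$\phi(x)=\sum_{j\text{ isolated}}(\delta_j-8C_0\kappa_js^2)^+\,\chi\big((x-x_j)/r_j\big).$$

The first inequality in (4.1) is trivial where $\phi=0$. Elsewhere it follows from (4.5) in $B(x_j,s)$ and from (4.7) outside this disc. By (4.4) and (4.6),
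$$\int\tilde\lambda\phi\le\sum_j\mu_j\delta_j\le C\gamma^{-1/2}L^{-3/2},$$
$$\|\phi\|_2^2\le C\sum_{j\text{ isolated}}\frac{\delta_j^2}{r_j^2}\le Cs^2\sum_{j\text{ isolated}}\mu_j\kappa_jt_j^{-1/2}\le Cs^2L^{-2}.$$

If $j$ is isolated, then $z-\phi+\tilde\lambda/\gamma\le16C_0\kappa_js^2$ on $\operatorname{supp}\tilde\lambda_j$. Otherwise $\delta_j\le C\kappa_js^2$, so $z+\tilde\lambda_j/\gamma\le C\kappa_js^2$ on this support. By bounded overlap, the integral in (4.2) is at most $Cs^2\sum_j\mu_j\kappa_j\le Cs^2L^{-2}$. □

### 4.2. Proof of Theorem 4.1

Apply Lemma 4.2 to every constraint, and let $\Phi=\sum_iN_i\phi_i$. Then $\|\Phi\|_2\le Cs/L$, and $M_i\cdot\Phi=\phi_i$ on the supports of $\lambda_i^*$ and $\lambda_{\gamma,i}$. By (3.6),
$$a(e,e-\Phi)=\sum_i\langle\lambda_i^*-\lambda_{\gamma,i},g_i\rangle,\qquad g_i=M_i\cdot e-\phi_i=z_i-\phi_i-z_{\gamma,i}.$$

Drop the index $i$ and split $\lambda^*-\lambda_\gamma=\lambda^\partial+(\lambda^\circ-\tilde\lambda)+(\tilde\lambda-\lambda_\gamma)$. Since $z=0$ holds $\lambda^\partial$-a.e. and $\phi\ge0$, (3.2) gives
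$$\langle\lambda^\partial,g\rangle\le\langle\lambda^\partial,z_\gamma^-\rangle\le C\tau^{1/4}\gamma^{-1/2}\le Cs^2L^{-2}.$$
By (4.2),
$$\langle\lambda^\circ-\tilde\lambda,g\rangle\le C\frac sL\Big(\|e\|_2+\frac sL\Big).$$
For the last part use $-z_\gamma\le\lambda_\gamma/\gamma$, $\lambda_\gamma z_\gamma=-\lambda_\gamma^2/\gamma$ and $\phi-z\le\tilde\lambda/\gamma$. These give
$$(\tilde\lambda-\lambda_\gamma,g)\le\int\Big(\tilde\lambda(z-\phi)+\frac{2\tilde\lambda\lambda_\gamma-\lambda_\gamma^2}\gamma\Big)\le\int\tilde\lambda\Big(z-\phi+\frac{\tilde\lambda}\gamma\Big)\le Cs^2L^{-2}.$$
Coercivity and Young's inequality yield $\|e\|_2\le Cs/L$. Together with (3.7), this is the first assertion.

Clearly $J^*_\gamma\le J^*$. By (3.1),
$$J^*-J_\gamma^*=\langle\lambda^*,Me\rangle-\tfrac12a(e,e)-\tfrac1{2\gamma}\|\lambda_\gamma\|^2.$$
Split each component of $\lambda^*$ as $\lambda^\partial+(\lambda^\circ-\tilde\lambda)+\tilde\lambda$. As above, the first two parts contribute at most $Cs^2L^{-2}$. For the third, (4.1) and (4.2) give
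$$\int\tilde\lambda(z-z_\gamma)-\frac1{2\gamma}\|\lambda_\gamma\|^2\le\int\tilde\lambda\Big(z+\frac{\tilde\lambda}\gamma\Big)\le Cs^2L^{-2}+C\gamma^{-1/2}L^{-3/2}.$$
Since $s^2L^{-2}=\gamma^{-1/2}L^{-7/4}$, the proof is complete. □

## 5. Examples Attaining the Rates

**Theorem 5.1.** *Let $n=2$, let $\Lambda$ have the form (2.1), and let Assumption 2.1 hold. There are $R_0,c>0$ such that, for all large $\gamma$,*
$$\sup_{\|y_d\|\le R_0}\|u_\gamma-u^*\|\ge c\gamma^{-1/4}(\log\gamma)^{-7/8},\qquad\sup_{\|y_d\|\le R_0}(J^*-J_\gamma^*)\ge c\gamma^{-1/2}(\log\gamma)^{-3/2}.$$

The targets used in the proof depend on $\gamma$.

Proof: *Step 1. Contact along a short segment.* Here $x=(x_1,x_2)$, and we assume $0\in\Omega$. Let $\omega$ be the probability measure with density $\pi^{-1}(1-t^2)^{-1/2}$ on $[-1,1]\times\{0\}$. It is the equilibrium measure of this segment. Thus
$$g_0(x)=\log2+\int\log|x-\xi|\,d\omega(\xi)$$
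is nonnegative and vanishes on the segment. Define
$$G(x)=\int|x-\xi|^2\log|x-\xi|\,d\omega(\xi)+(\log2-\tfrac32)|x|^2-c_0,$$
with $c_0$ chosen so that $G(0)=0$. This $C^1$ function is even in each variable. Differentiation gives
$$\Delta^2G=8\pi\omega,\qquad\tfrac{d^2}{dt^2}G(t,0)=2g_0(t,0),\qquad\partial_2^2G\ge-2,\qquad|\nabla^2G|\le C\log(2+|x|).$$
In particular, $G(t,0)$ is nonnegative, vanishes for $|t|\le1$, and is at least $ct^2\log|t|$ for large $|t|$.

For $\gamma^{-1}\le h\le\gamma^{-1/5}$, set
$$Z(x)=x_2^2+L^{-1}h^2G(x/h).$$
Then $|\nabla^2Z|\le C$ in $\Omega$, and for large $\gamma$
$$Z(x)\ge\tfrac12x_2^2+L^{-1}h^2G(x_1/h,0)\ge0.\tag{5.1}$$
Moreover $\Delta^2Z=8\pi L^{-1}\omega_h$, where $\omega_h$ is the image of $\omega$ under $x\mapsto hx$, and $Z$ vanishes on the support of $\omega_h$.

By linear independence, some $\xi_0\in D$ has exactly one active constraint, say the first. Define $\xi_1,c_1$ by (3.8). Fix $\chi,\chi_0\in C_c^\infty(\Omega)$ with values in $[0,1]$, such that $\chi=1$ near $0$ and $\chi_0=1$ near $\operatorname{supp}\chi$. For a small fixed $\epsilon_0>0$, the state
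$$y^*=\chi_0\xi_0-\epsilon_0\chi Z\xi_1$$
is feasible. Near $0$ we have $z_1=\epsilon_0Z$, and the other constraints are uniformly inactive. Put
$$\lambda_1^*=8\pi\alpha\epsilon_0c_1L^{-1}\omega_h,\qquad\lambda_i^*=0\ \ (i>1),\qquad y_d=y^*+\alpha\Lambda^*\Lambda y^*+M_1\lambda_1^*.$$

The function $\Delta^2(\chi Z)-8\pi L^{-1}\omega_h$ is uniformly bounded, and $\|L^{-1}\omega_h\|_{H^{-1}}^2\le CL^{-2}\log(1/h)\le C$. Hence $\chi Z$ is bounded in $H^3$. By (3.8) the measures cancel in $y_d$, so $\|y_d\|\le R_0$ with $R_0$ independent of $h$ and $\gamma$. System (3.1) holds, and $y^*$ is optimal by convexity.

*Step 2. The control error.* Take $h=\vartheta s$ with a small constant $\vartheta\in(0,1)$. Suppose that $\|e\|_2\le\vartheta h/L$. Write $B_r=B(0,r)$. Cutoffs at scale $h$ have $H^2$ norm at most $C/h$, so (3.7) gives
$$\int_{B_{2h}}\lambda_{\gamma,1}\ge\frac{c-C\vartheta}L,\qquad\int_{B_{6h}\setminus B_{2h}}\lambda_{\gamma,1}\le\frac{C\vartheta}L.\tag{5.2}$$

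Let $g=-z_{\gamma,1}$. On $B_{6h}$ we have $g=M_1\cdot e-\epsilon_0Z$. Therefore
$$|g-p|\le\delta:=Ch^2/L\quad\text{on }B_{6h},$$
where $p+\epsilon_0x_2^2$ is affine. For $x\in B_{2h}$, the points $x^\pm=x\pm(4h,0)$ lie in $B_{6h}\setminus B_{2h}$. Since $p$ is affine in $x_1$,
$$g(x)\le\tfrac12\big(g(x^+)+g(x^-)\big)+2\delta.$$
Where $g(x)>4\delta$, this implies $g(x)\le g^+(x^+)+g^+(x^-)$. Where $0<g\le4\delta$, we have $|p|\le5\delta$. This second set has area at most $Ch\delta^{1/2}$ in $B_{2h}$, because $\partial_2^2p=-2\epsilon_0$.

As $\lambda_{\gamma,1}=\gamma g^+$, (5.2) leads to
$$\frac cL\le\frac{C\vartheta}L+C\gamma h^4L^{-3/2}\le\frac{C(\vartheta+\vartheta^4)}L.$$
This is false for small $\vartheta$. Hence $\|e\|_2>\vartheta^2s/L$, and $\|u_\gamma-u^*\|\ge c\|e\|_2$ gives the first bound.

*Step 3. The value error.* Now take $h=1/\gamma$. By (5.1), $Z\ge c|x|^2$ for $|x|\ge\gamma^{-1/2}$. Let $\chi_1$ be a fixed cutoff which is supported in $\{\chi=1\}$ and equals one near $0$. For small $\delta>0$, use $y^*+\delta\chi_1\xi_1$ as a competitor in Problem 1.2. It violates only the first constraint, by at most $\delta$, on a set of area at most $C(\delta+\gamma^{-1})$. With (3.1) we obtain
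$$J^*-J_\gamma^*\ge\frac{c\delta}L-C\delta^2-C\gamma\delta^3.$$
The choice $\delta=\vartheta(\gamma L)^{-1/2}$, with $\vartheta$ small, proves the second bound. □

## Appendix

Proof of Lemma 3.5: In case (A), we have $E_r=\Gamma_r\,(\alpha A^TA)^{-1}$, and (3.4) gives
$$\Delta^2z_i=\sum_jM_i\cdot(\alpha A^TA)^{-1}M_j\,\lambda_j^*+f_i,\qquad f_i=-\alpha b_i\cdot f+\Delta(\mathbf t\cdot\nabla z_i).$$
Here $\|f_i\|\le C$, because $\|y^*\|_3\le C$ when $\mathbf t\ne0$. Since $H^2\subset C^{0,3/4}(\overline\Omega)$ in the plane, (3.5) implies $|w|\le C\varrho^{3/4}$ on $B(x_0,20\varrho)$. By (3.4) and (3.9), on this disc
$$\bar\lambda=\alpha AN(x_0)\cdot(f+\Delta w).$$
Testing with a cutoff gives $\bar\lambda(O)\le C\varrho^{3/4}$. As $\int_OF\le C\varrho$, the bound on $\nu(O)$ follows.

Let $p\in K_i\cap B(x_0,\varrho)$. If $\mathbf t\ne0$, then $\nabla z_i$ is bounded in $C^{0,3/4}$ and vanishes at $p$. In either case, (3.4) shows that $|\Delta z_i|\le C\varrho^{3/4}$ on $B(p,11\varrho)\supset O$. Since $z_i(p)=0$, the mean of $z_i\ge0$ over this disc is at most $C\varrho^{11/4}$. On $O$ we also have $|Z_{i,\varrho}^O|\le C\varrho^2\nu(O)\le C\varrho^{11/4}$. The difference $z_i-Z_{i,\varrho}^O$ is biharmonic in $O$, and interior estimates give the assertion.

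In case (B), all $K_i$ lie in $\{d\ge d_0\}$ with $d_0\ge c$. The operator
$$\mathcal E\mu=\int E_1(\xi,\cdot-\xi)\,d\mu(\xi)$$
is the frozen coefficient parametrix. It is pseudodifferential of order $-4$ with principal symbol $\mathcal A^{-1}$. Hence $\alpha\Lambda^*\Lambda\mathcal E-I$ has order $-1$ and maps compactly supported elements of $H^{-1}$ boundedly into $L^2_{loc}$, see [12]. By (3.1) and interior regularity, $g=y^*+\mathcal EM^T\lambda^*$ is bounded in $H^4_{loc}$.

Put $f_i=-\Delta^2(M_i\cdot g)$ on $\{d>d_0/2\}$ and $f_i=0$ elsewhere. If $\nu(O)>0$ or some $K_i$ meets $O$, then $\varrho\ge c$, so bounds by a constant suffice. The mass bound follows from Theorem 3.1.

If $K_i$ meets $B(x_0,\varrho)$, then $O\subset\{d>d_0/2\}$. The function $z_i-Z^O_{i,\varrho}$ is then the sum of a uniformly bounded biharmonic function on $O$, a potential of $\lambda^*|_{\Omega\setminus O}$, and a quadratic polynomial with bounded coefficients. The derivatives of order at most four of each term are bounded by $C$ on $B(x_0,5\varrho)$. □
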